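\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage{algorithm,algpseudocode}
\usepackage[round,authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}_n}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Lazy}{\textsf{Lazy-Surrogate}}

\title{Continuous Submodular Maximization\\ Has No Tractable Concave Surrogate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multilinear extension of a coverage function lies within a factor $1-1/e$ of an explicit concave function, so its approximate maximization reduces to convex optimization, offline and online. Every monotone DR-submodular function has a concave surrogate of the same quality. We ask whether some surrogate, with any constant loss, can be evaluated efficiently, and we show that the answer is no. For $2\le C\le n^{1/27}$, there is a smooth monotone DR-submodular function $f$ on $[0,1]^n$ such that every concave function within a factor $C$ of $f$ has complexity $\exp(\Omega(n/C^{26}))$. The bound holds for programs that are tailored to $f$, have unlimited time, and may query $f$ and its gradient during each evaluation. It also holds for submodular set functions, where it is tight up to the power of $C$. We then consider oracles that build a surrogate online while answering $T$ calls. With $\tilde O(nT)$ bits of memory a factor $2.51$ is achievable, whereas with $T/\mathrm{poly}(n)$ bits the factor must be polynomial in $n$.
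\end{abstract}

\section{Introduction}

Much of the theory of optimization and online learning is built for convex problems. A non-convex problem gains access to this theory once its objective is replaced by a convex or concave function that is close to it and easy to evaluate. For submodular minimization, the Lov\'asz extension does this with no loss \citep{lovasz,bach}.

For submodular maximization, such replacements are known for particular classes. These include coverage functions \citep{ageev,karimi}, sums of matroid rank functions \citep{calinescu,dry} and threshold potentials \citep{sisalem}. General objectives are handled by dedicated algorithms. Both approaches appear in the work of \citet{chk} on online continuous submodular maximization. Their \textsf{Meta-Frank-Wolfe} and \textsf{Online Gradient Ascent} apply to general monotone DR-submodular rewards. Their baseline \textsf{Surrogate Gradient Ascent}, which runs a convex method on a concave surrogate, is available only for coverage functions.

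In this work, we ask whether this division is necessary. \emph{Does every monotone DR-submodular function have a constant-factor concave surrogate that can be evaluated efficiently?} The standard obstacles do not exclude one. The concave closure is within a factor $1-1/e$, so a surrogate exists. The closure is hard to compute, but the hardness of maximization \citep{nw} rules out only factors better than $1-1/e$. Submodular functions have no accurate short sketches \citep{balcan}, but a surrogate may query the objective each time it is evaluated. In fact, the hard examples for sketching are matroid rank functions, whose concave closure is computed by the greedy algorithm. Finally, \citet{dv} exclude surrogates that are the expected value of a rounding scheme independent of the objective. Their argument does not apply to a surrogate that depends on the objective in an arbitrary way.

\paragraph{Our contributions} We answer the question negatively, with no assumption on the form of the surrogate, and we identify memory as the resource that is missing.
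\begin{itemize}
\item There is a single function for which every concave surrogate with loss $C$ needs a program of length, or a number of queries, at least $\exp(\Omega(n/C^{26}))$. Hence a constant loss costs $2^{\Omega(n)}$, and polynomial resources force a polynomial loss. To our knowledge, no factor $C>e/(e-1)$ had been excluded before.
\item The same bound holds for every $C$-approximate estimate of the cardinality-constrained optimum that is monotone in the set of available elements. Consequently, every efficient constant-factor algorithm sometimes does worse when it is offered more elements.
\item An oracle that remembers its earlier answers can imitate a concave surrogate with loss arbitrarily close to $(1-1/e)^{-2}<2.51$. Our oracle, \Lazy, uses memory nearly linear in the number of calls. We show that this is optimal up to a $\mathrm{poly}(n)$ factor, even if a loss of $n^{1/27}$ is allowed.
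\end{itemize}

\section{Preliminaries}

\subsection{Notation}
For $\x\in\mathbb{R}^n$ and $S\subseteq[n]$, we write $\x(S)=\sum_{e\in S}x_e$. The indicator vector of $S$ is $\one_S$, and $\one_e=\one_{\{e\}}$. Inequalities between vectors, the maximum $\vee$ and the minimum $\wedge$ are entrywise. The Euclidean norm is $\|\cdot\|$.

\subsection{Submodularity}

\paragraph{DR-Submodularity} A function on a product of chains is \emph{submodular} if $f(\x)+f(\y)\ge f(\x\vee\y)+f(\x\wedge\y)$. Equivalently, its increments in each variable are non-increasing in the other variables. A function on $[0,1]^n$ is \emph{DR-submodular} if it is submodular and concave in each coordinate. For differentiable $f$, this says that $\x\le\y$ implies $\nabla f(\x)\ge\nabla f(\y)$, and it makes $f$ concave along non-negative directions \citep{bian}.

Let $\F$ be the class of smooth monotone DR-submodular functions $f:[0,1]^n\to[0,n]$ whose partial derivatives are at most $1$. These bounds only fix the scale. A \emph{query} to $f$ returns its value and gradient at a chosen point.

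\paragraph{Multilinear Extension} For a monotone submodular set function $W$ on $[n]$, let $\bar W(\x)$ be the expected value of $W$ on a random set that contains each $e$ independently with probability $x_e$. A query to $W$ returns its value on a chosen set. We write $\OPT_k(S)=\max\{W(X):X\subseteq S,\ |X|\le k\}$.

\paragraph{Concave Surrogates} A \emph{$C$-surrogate} of $f$ is a concave function $g$ such that
\[
f(\x)/C\le g(\x)\le f(\x)\qquad\text{for all }\x\in[0,1]^n.
\]
Concave upper bounds are covered by rescaling. The \emph{concave closure} $f^+$ is the infimum of the affine functions that dominate $f$. It satisfies $(1-1/e)f^+\le f\le f^+$ (let $K\to\infty$ in Lemma~\ref{lem:majorant}).

\subsection{Evaluating a Surrogate}
We allow an additive error $\zeta=n^{-24}$, so that surrogates evaluated by sampling are included.

\paragraph{Programs} Fix any interpreter of bit strings as randomized algorithms. It may use real arithmetic and unlimited time. A program \emph{evaluates} $g$ if, on every input $\x$, it returns $g(\x)$ to within $\zeta$ with probability at least $2/3$. Its \emph{size} is its length plus the largest number of queries to the objective in one run. The program may be chosen with full knowledge of the objective.

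\paragraph{Surrogate Oracles} More generally, an evaluator may keep a state. A \emph{surrogate oracle} has a read-only random seed of unlimited length and $s$ bits of memory. Computation within a call is unrestricted.
\begin{framed}
\begin{algorithmic}[1]
\State The memory is set to an arbitrary function of $f$ and the seed.
\For{$t\gets1,\dots,T$}
\State A caller, who knows $f$ and the earlier answers, chooses $\x_t\in[0,1]^n$.
\State The oracle makes at most $q$ queries to $f$, returns a number $\hat g_t$, and updates its memory.
\EndFor
\end{algorithmic}
\end{framed}
\noindent The run is \emph{$C$-consistent} if some $C$-surrogate $g$ of $f$ satisfies $|\hat g_t-g(\x_t)|\le\zeta$ for all $t$. Here $g$ may depend on the entire run.

\section{Algorithms and Main Results}
In Theorems~\ref{thm:main}--\ref{thm:memory}, $c>0$ is an absolute constant, $n$ is sufficiently large, $2\le C\le n^{1/27}$, and
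\[
N=n/C^{26}.
\]

\subsection{Exponential Lower Bound via Hidden Pockets}

Our hard function grows like $\|\x\|_1$, up to a cap, except on exponentially many hidden sets that we call pockets. A pocket consists of a set $A$ and a random third $A'$ of it. A program that is handed $A$ sees a function that grows like $\theta\sqrt{\x(A)}$ there, and it cannot find $A'$. A program that is handed $A'$ sees growth like $\lambda\theta\sqrt{\x(A')}$, where $\lambda>1.11$, and it cannot find the rest of $A$. We use $L$ sizes of pockets, and arrange that the inner set of one size looks exactly like the outer set of the next.

Let $h(S)$ be the maximum of a surrogate over the points of mass at most $k$ supported on $S$. Concavity makes $h$ easy to compute, and clearly $h(A)\ge h(A')$. Since the program cannot tell inner sets from outer sets, $h$ cannot grow as the sets get smaller. The true optimum, however, grows by a factor of roughly $\lambda^L$. No single pocket contains more than one step of this chain.

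\begin{thm}[\textbf{Proof in Appendix~\ref{app:lower}}]\label{thm:main}
There is $f\in\F$ such that no program of size at most $e^{cN}$ with queries to $f$ evaluates a $C$-surrogate of $f$. There is also a monotone submodular set function $W$, with $W(\emptyset)=0$ and marginal values in $[0,1]$, such that no program of size at most $e^{cN}$ with queries to $W$ evaluates a $C$-surrogate of $\bar W$.
\end{thm}

For set functions, brute force nearly matches this bound. Split $[n]$ evenly into $b=\lfloor(1-1/e)C\rfloor$ blocks and query all subsets of each block. Let $\bar W_j$ be the multilinear extension of the restriction of $W$ to block $j$. Since $\max_j\bar W_j\le\bar W\le\sum_j\bar W_j$, the function $\frac{1-1/e}{b}\sum_j\bar W_j^+$ is a $C$-surrogate. It is evaluated with $n2^{O(n/C)}$ queries. Thus only the power of $C$ in Theorem~\ref{thm:main} can be improved.

The argument uses concavity only to obtain a monotone estimate of the optimum. It therefore applies to such estimates directly.

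\begin{thm}[\textbf{Proof in Appendix~\ref{app:lower}}]\label{thm:monotone}
There are a set function $W$ as in Theorem~\ref{thm:main} and an integer $k$ with the following property. No program of size at most $e^{cN}$ with queries to $W$ evaluates, even to within additive error $1$, a monotone set function $h$ that satisfies $\OPT_k(S)/C\le h(S)\le\OPT_k(S)$ for all $S\subseteq[n]$.
\end{thm}

For example, consider any polynomial-time algorithm that picks at most $k$ elements of a given set $S$ and is a constant-factor approximation in expectation. Its expected value $h(S)$ can be estimated from $O(n^2)$ runs. Hence there are sets $S'\subset S$ with $h(S')>h(S)$.

\subsection{Memory Lower Bound via Parallel Repetition}

An oracle with memory could remember $A'$ and use it when it is later handed $A$. To defeat this, the caller presents one set of every pocket, and only then the other set of every pocket. The two phases act as two players who share a few bits and must win many independent games.

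\begin{thm}[\textbf{Proof in Appendix~\ref{app:lower}}]\label{thm:memory}
Let $n^{41}\le T\le e^{cN}$. There is a distribution over functions $f\in\F$ and callers making $T$ calls such that every surrogate oracle with $s\le T/n^{41}$ and $q\le e^{cN}$ is $C$-consistent with probability at most $2^{3-n}$.
\end{thm}

\subsection{$(1-1/e)^2$ Guarantee via \Lazy}

We now show that enough memory removes the obstruction. Fix an integer $K\ge1$ and let $\alpha=1-(1+1/K)^{-K}\ge1/2$. Take weights $w_j\propto(1+1/K)^j$ with $\sum_{j=1}^Kw_j=1$. For $\y\in[0,1]^n$, define the affine function
\[
\ell_{\y}(\x)=\sum_{j=1}^Kw_j\Big(f\big(\tfrac jK\y\big)+\big\langle\nabla f\big(\tfrac jK\y\big),\x\big\rangle\Big).
\]
This is a discrete form of the boosted linearization of \citet{zhang}. It dominates $f$ and is at most $f(\y)/\alpha$ at $\y$. For different $\y$, however, these functions need not be tangent to a common concave function. \Lazy\ therefore searches for an affine upper bound that also respects its earlier answers.

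After call $r$, it stores a point $\tilde\x_r$, a value $v_r$ and an affine function $\phi_r$. At call $t$, let $\Lambda(v)$ be the set of affine functions $\phi$ with slopes in $[0,2]$ and intercept in $[0,2n+1]$ such that
\[
\phi(\tilde\x_t)\le v\qquad\text{and}\qquad\phi(\tilde\x_r)\ge v_r\quad\text{for all }r<t.
\]
The subroutine $\textsf{Test}(v)$ rejects if $\Lambda(v)$ is empty. Otherwise it runs two copies of online gradient ascent, for enough steps to guarantee average regret at most $\zeta/4$. In step $i$, the first copy picks $\y_i\in[0,1]^n$ and the second picks $\psi_i\in\Lambda(v)$. Their reward functions are $\y\mapsto\ell_{\y_i}(\y)-\psi_i(\y)$ and $\psi\mapsto\psi(\y_i)$, respectively. Let $\bar\ell$ and $\bar\psi$ be the averages of the $\ell_{\y_i}$ and the $\psi_i$. The test accepts and returns $\bar\psi$ if $\bar\psi\ge\bar\ell-\zeta/2$ on $[0,1]^n$, and rejects otherwise.

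\begin{algorithm}[htb]
\caption{\Lazy}\label{alg:lazy}
\begin{algorithmic}[1]
\Require $f\in\F$, horizon $T$, integer $K$
\State $\delta\gets\zeta/(6nT)$
\For{$t\gets1,\dots,T$}
\State Receive $\x_t$ and round its entries down to multiples of $\delta$, obtaining $\tilde\x_t$.
\State Bisect $[-1,2n+1]$ with \textsf{Test} until an accepted value is at most $\delta$ above a rejected one.
\State Round the coefficients of the function returned there up to multiples of $\delta$, obtaining $\phi$.
\State Let $\phi_t$ be the member of $\{\phi,\phi_1,\dots,\phi_{t-1}\}$ that is smallest at $\tilde\x_t$, and let $v_t\gets\phi_t(\tilde\x_t)$.
\State Store $(\tilde\x_t,v_t,\phi_t)$ and answer $\hat g_t=\alpha^2v_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{thm}[\textbf{Proof in Appendix~\ref{app:upper}}]\label{thm:upper}
For every $f\in\F$ and every caller, Algorithm~\ref{alg:lazy} is $\alpha^{-2}$-consistent. It starts with empty memory, uses $O(nT\log(nT))$ bits, and makes $Kn^{O(1)}\log(2T)$ queries per call.
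\end{thm}

As $K$ grows, $\alpha^{-2}$ tends to $(1-1/e)^{-2}<2.51$. Thus any algorithm for concave functions that tolerates error $\zeta$ can be run, unchanged, on a monotone DR-submodular function with a constant loss. By Theorem~\ref{thm:memory}, the memory of such a simulation must grow linearly with the length of the run.

\section{Related Work}

\paragraph{Concave relaxations.} The surrogate for coverage functions underlies pipage rounding \citep{ageev}, and \citet{karimi} used it for stochastic maximization. \citet{calinescu} studied the concave closure and its distance from the multilinear extension. \citet{dry} gave a rounding scheme with concave expected value for sums of matroid rank functions. \citet{sisalem} reduce online submodular maximization to online convex optimization when a suitable relaxation is available, and \citet{du} studies concave upper bounds for DR-submodular polynomials. Budget-feasible mechanisms for knapsack and for D-optimal design use relaxations because their values are monotone \citep{cgl,horel}. Theorems~\ref{thm:main} and~\ref{thm:monotone} show that such tools need structure beyond submodularity.

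\paragraph{Lower bounds.} The closest work is that of \citet{dv}, who proved polynomial lower bounds for truthful-in-expectation mechanisms. We borrow their idea of amplifying a symmetry gap \citep{fmv,vondrak} along nested random sets. Their proof compares the outcomes of a mechanism on different valuations, which truthfulness ties together. Nothing ties together the surrogates of different functions. We instead compare different points of one function, and this requires hiding each set of a pocket from the other.

The truncation that lets many pockets coexist is adapted from \citet{balcan}. Their lower bound, like that of \citet{ghim}, concerns approximations that do not query the function at evaluation time. Our treatment of advice follows the spirit of \citet{unruh} and relies on parallel repetition \citep{raz,holenstein}. \citet{chawla} proved a lower bound of a similar flavor for black-box reductions in mechanism design.

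\paragraph{Online submodular optimization.} The analyses of \citet{chk}, \citet{zhang} and \citet{pedramfar} use affine upper bounds that depend on the current iterate. These bounds need not fit together into one concave function, so our lower bounds do not affect their regret guarantees. \Lazy\ combines such bounds with approximate separation, in the manner of \citet{carr} and \citet{kakade}.

\section{Conclusion}
We showed that monotone DR-submodular functions, although close to concave functions, are in general not close to any concave function that can be evaluated efficiently. A constant-factor surrogate can be produced online, but only with memory that grows with the number of evaluations. We have not optimized the exponents, and the best loss achievable with polynomial resources remains open. Our bounds are in the query model, and it is also open whether they have analogues for explicitly represented functions.

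\appendix

\section{Proof of Theorems~\ref{thm:main}--\ref{thm:memory}}\label{app:lower}

We use three known results.
\begin{itemize}
\item \emph{Chernoff bound.} If $X$ is the sum of a uniform sample without replacement from a list of numbers in $[0,1]$, then $\Pr[X\ge\mathbb{E}X+\Delta]\le\exp(-\Delta^2/(2\mathbb{E}X+\Delta))$ for $\Delta>0$. The usual bound applies to such samples by Theorem~4 of \citet{hoeffding}.
\item \emph{Parallel repetition} \citep{raz,holenstein}. There is an absolute constant $c_0>0$ such that, if a two-player one-round game with binary answers has value at most $1-\epsilon$, then its $M$-fold repetition has value at most $\exp(-c_0\epsilon^3M)$.
\item \emph{Online gradient ascent} \citep{zinkevich}. On a closed convex set of diameter $R$, against any $I$ affine rewards with gradients of norm at most $B$, projected gradient ascent with step size $R/(B\sqrt I)$ has average regret at most $RB/\sqrt I$.
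\end{itemize}

\subsection{A Single Pocket}

Let $\beta=0.51$, $\kappa=(2+\beta)/3$, $\nu=1/(2\sqrt{1+\beta})$ and $\lambda=3\nu\sqrt\kappa$. Then $\lambda^2=753/604$ and $\lambda^{10}>3$. For $a>0$ and $b\ge0$, define
\[
\Phi(a,b)=\begin{cases}
\sqrt{a+b}, & a\le\beta b,\\
\nu(a+3\kappa b)/\sqrt b, & \beta b\le a\le\kappa b,\\
\nu\sqrt\kappa\,(3a+\kappa b)/\sqrt a, & \kappa b\le a.
\end{cases}
\]

\begin{lem}\label{lem:phi}
The function $\Phi$ is continuously differentiable. Its partial derivatives are positive and non-increasing in both variables. Moreover,
\[
\Phi(a,0)=\lambda\sqrt a,\qquad\partial_a\Phi\le\frac1{\sqrt a},\qquad\partial_b\Phi\le\frac1{3\sqrt a},\qquad\Phi(a,b)\le2\sqrt{a+b}.
\]
\end{lem}
\begin{proof}
The gradients of the three pieces are
\[
\frac{(1,1)}{2\sqrt{a+b}},\qquad
\nu\Big(\frac1{\sqrt b},\frac{3\kappa b-a}{2b^{3/2}}\Big),\qquad
\nu\sqrt\kappa\Big(\frac{3a-\kappa b}{2a^{3/2}},\frac{\kappa}{\sqrt a}\Big),
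\]
and each is positive on its region. On $a=\beta b$, the first two pieces have value $\sqrt{(1+\beta)b}$ and gradient $\nu(1,1)/\sqrt b$. On $a=\kappa b$, the last two have value $4\nu\kappa\sqrt b$ and gradient $\nu(1,\kappa)/\sqrt b$. On the second region, $\partial_{bb}\Phi=3\nu(a-\kappa b)/(4b^{5/2})\le0$. On the third, $\partial_{aa}\Phi=3\nu\sqrt\kappa(\kappa b-a)/(4a^{5/2})\le0$. All other second derivatives are visibly non-positive. Hence $\nabla\Phi(a,b)\le\nabla\Phi(a,0)=(\lambda/2,\nu\kappa^{3/2})/\sqrt a$, where $\nu\kappa^{3/2}<1/3$. Finally, $\Phi(a,b)\le\Phi(a+b,a+b)\le(\lambda+1/3)\sqrt{a+b}$.
\end{proof}

\paragraph{Parameters} Let $L$ be the least positive integer such that $\Gamma=\lambda^L$ is at least $2000(L+4)C$. Set
\[
\rho=\lceil\Gamma\rceil,\quad u=\Big\lfloor\frac{n}{6\rho^59^L}\Big\rfloor,\quad k=\rho^2u,\quad m=3^Lk,\quad d=\frac u\rho,\quad\tau=2000u,\quad\mu=\Gamma u.
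\]
We have $L=O(\log C)$ and $\Gamma=O(C\log C)$. Since $3=\lambda^{10-\eta}$ for a constant $\eta>0$, we get $\Gamma^69^L=\Gamma^{26-2\eta}=O(C^{26})$. Therefore, for large $n$,
\begin{equation}\label{eq:param}
u\ge d=\Omega(N)=\Omega(n^{1/27}),\qquad m\le n/2,\qquad m^2/n\le d/6.
\end{equation}
For $0\le l\le L$, let $\theta_l=\lambda^{l-L}\sqrt u$ and $\tau_l=(L+1-l)\tau$. A set $S$ has \emph{level} $l$ if $|S|=3^{L-l}k$. For such a set, define
\[
D_S(\y)=\min\Big\{0,\ \tau_l+\theta_l\sqrt{\y(S)+u}-\y(S)\Big\}.
\]

A \emph{pocket} is a pair $A\supset A'$ of sets of levels $l$ and $l+1$. Writing $a=\y(A')$ and $b=\y(A\setminus A')$, we associate with it the functions
\begin{align*}
E(0,\y)&=0,\\
E(1,\y)&=\tau_{l+1}+\theta_l\Phi(a+u,0)-a,\\
E(2,\y)&=\tau_l+\theta_l\Phi(a+u,b)-a-b,
\end{align*}
and $D(\y)=\min_{\sigma\in\{0,1,2\}}E(\sigma,\y)$. The next lemma shows that $D$ can look like either $D_{A'}$ or $D_A$.

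\begin{lem}\label{lem:pocket}
\textup{(i)} $E$ is submodular on $\{0,1,2\}\times[0,1]^n$. In each coordinate of $\y$ it is concave, with slope in $[-1,0]$.

\textup{(ii)} If $b\le\tau$, then $D(\y)=D_{A'}(\y)$.

\textup{(iii)} If $a+b\le\tau$ or $a+u\le\beta b$, then $D(\y)=D_A(\y)$.
\end{lem}
\begin{proof}
(i) Since $\theta_l\le\sqrt u$, Lemma~\ref{lem:phi} shows that $\theta_l\Phi(a+u,b)$ has slope at most $1$ in $a$ and at most $1/3$ in $b$. It also shows that each $E(\sigma,\cdot)$ is DR-submodular. The increments in $\sigma$ are $E(1,\y)$ and
\begin{equation}\label{eq:diff}
E(2,\y)-E(1,\y)=\tau+\theta_l\big(\Phi(a+u,b)-\Phi(a+u,0)\big)-b.
\end{equation}
Both are non-increasing in $a$ and in $b$, which gives joint submodularity.

(ii) The difference \eqref{eq:diff} is non-negative, and $\theta_l\Phi(a+u,0)=\theta_{l+1}\sqrt{a+u}$.

(iii) If $a+b\le\tau$, both sides are $0$. If $a+u\le\beta b$, then $\Phi(a+u,b)=\sqrt{\y(A)+u}$, so $D_A(\y)=\min\{0,E(2,\y)\}$. It remains to see that $E(1,\y)$ is not smaller. If $E(1,\y)<0$, then $a>\tau$ and so $b>3\tau/2$. In this case \eqref{eq:diff} is at most $\tau-2b/3<0$.
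\end{proof}

\subsection{The Hard Function}

Given pockets $(A_i,A_i')$ for $i\in[M]$, with functions $E_i$ and $D_i$, define
\begin{equation}\label{eq:F}
F(\x)=\min\Big\{\mu,\ \min_{J\subseteq[M],\,|J|\le\rho}\ \min_{\x\le\y\le\one}\Big(\|\y\|_1+\sum_{i\in J}D_i(\y)\Big)\Big\}.
\end{equation}
The pockets are \emph{separated} if $|A_i\cap A_j|\le d$ for all $i\ne j$.

\begin{lem}\label{lem:F}
If the pockets are separated, then $F$ is monotone, DR-submodular and $1$-Lipschitz for $\|\cdot\|_1$, and $F(\mathbf 0)=0$. If $A_i'$ has level $L$, then $F(\one_{A_i'})=\mu$. If $A_i$ has level $0$, then
\begin{equation}\label{eq:low}
F(\x)\le\x([n]\setminus A_i)+\tau_0+2\theta_0\sqrt{\x(A_i)+u}\qquad\text{for all }\x.
\end{equation}
\end{lem}
\begin{proof}
For $\sigma\in\{0,1,2\}^M$, let $G(\sigma,\y)=\|\y\|_1+\sum_iE_i(\sigma_i,\y)$. This function is submodular by Lemma~\ref{lem:pocket}(i). The double minimum in \eqref{eq:F} is the minimum of $G$ over $\y\ge\x$ and over $\sigma$ with at most $\rho$ nonzero entries.

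Suppose that the support $J$ of $\sigma$ has at most $2\rho$ elements, and let $U=\bigcup_{i\in J}A_i$. Separation gives $\sum_{i\in J}\y(A_i)\le\y(U)+\binom{|J|}2d\le\y(U)+|J|u$. Hence, if $l_i$ denotes the level of $A_i'$,
\begin{equation}\label{eq:G}
G(\sigma,\y)\ge\y([n]\setminus U)+\sum_{i\in J}\Big(\tau-u+\theta_{l_i}\sqrt{\y(A_i')}\Big).
\end{equation}
In particular, $F\ge0$, so $F(\mathbf 0)=0$. Also, $G(\sigma,\y)\ge\rho u\ge\mu$ whenever $\rho<|J|\le2\rho$.

Monotonicity is clear from \eqref{eq:F}. The Lipschitz bound follows because $G$ has slope at most $1$ in each coordinate of $\y$.

For submodularity, take $\x$ and $\x'$. If $F(\x)=\mu$ or $F(\x')=\mu$, the inequality follows from $F\le\mu$ and monotonicity. Otherwise, let $(\sigma,\y)$ and $(\sigma',\y')$ be minimizers. Then
\[
F(\x)+F(\x')\ge G(\sigma\wedge\sigma',\y\wedge\y')+G(\sigma\vee\sigma',\y\vee\y').
\]
The first term is at least $F(\x\wedge\x')$. The second is at least $F(\x\vee\x')$, because either $\sigma\vee\sigma'$ has at most $\rho$ nonzero entries or the term is at least $\mu$.

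Since $G$ is concave in each coordinate of $\y$, its minimum over the box $[\x,\one]$ is attained at a vertex $\x\vee\one_Y$. So $F$ is the minimum of $\mu$ and finitely many functions $\x\mapsto G(\sigma,\x\vee\one_Y)$. Each of these is concave in every coordinate, and hence so is $F$.

Let $A_i'$ have level $L$ and let $\y\ge\one_{A_i'}$. If $i\in J$, then \eqref{eq:G} is at least $\theta_L\sqrt k=\rho u\ge\mu$. If $i\notin J$ and $|J|\le\rho$, it is at least $k-\rho d=k-u\ge\mu$. Thus $F(\one_{A_i'})=\mu$. Finally, \eqref{eq:low} follows from $F(\x)\le\|\x\|_1+E_i(2,\x)$ and Lemma~\ref{lem:phi}.
\end{proof}

For separated pockets, the objectives in the theorems are
\[
W(S)=F(\one_S)\qquad\text{and}\qquad f(\x)=\mathbb{E}\,F\big((1-\tfrac1n)\x+\tfrac1n\boldsymbol\xi\big),
\]
where $\boldsymbol\xi$ has a fixed smooth density with compact support in $(0,1)^n$. By Lemma~\ref{lem:F}, $W$ is monotone submodular with marginal values in $[0,1]$, $f\in\F$, and $|f-F|\le1$.

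A \emph{local query} at $\x$ returns the restriction of $F$ to $\{\z\in[0,1]^n:\z\ge\x,\ \|\z-\x\|_1\le1\}$. One local query suffices to answer a query to $W$ or to $f$. For the gradient of $f$, differentiate the density.

\subsection{What Queries Reveal}

We now draw the $M$ pockets independently. For each $i$, choose $l$ uniformly from $\{0,\dots,L-1\}$, a uniform set $A_i$ of level $l$, and a uniform subset $A_i'$ of level $l+1$. A fair coin hands one of the two sets to Alice and the other to Bob. By \eqref{eq:param} and the Chernoff bound, the pockets fail to be separated with probability at most $M^2e^{-d/2}$.

Consider one player, and let $S_i$ be the set that this player holds. A point $\x$ \emph{exposes} pocket $i$ if $\|\x\|_1\le2\rho m$ and
\begin{align*}
\x(A_i\setminus A_i')&>2u&&\text{in the case }S_i=A_i',\\
\x(A_i')&>0.335\,\x(A_i)+u&&\text{in the case }S_i=A_i.
\end{align*}
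For $O\subseteq[M]$, let $F^O$ be given by \eqref{eq:F} with $D_i$ replaced by $D_{S_i}$ for every $i\notin O$. This function is determined by the player's sets and the pockets in $O$. In particular, computing it does not require knowing whether $S_i$ is an inner or an outer set for $i\notin O$.

\begin{lem}\label{lem:local}
\textup{(i)} Conditioned on $S_i$ and on its coin, a fixed point $\x$ exposes pocket $i$ with probability at most $p=e^{-u/401}$.

\textup{(ii)} If the pockets are separated and $\x$ exposes no pocket outside $O$, then $F$ and $F^O$ give the same answer to the local query at $\x$.
\end{lem}
\begin{proof}
(i) We may assume that $\|\x\|_1\le2\rho m$. If $S_i=A_i'$, then $A_i\setminus A_i'$ is a uniform subset of $[n]\setminus A_i'$ of a given size at most $m$. The mean of $\x(A_i\setminus A_i')$ is at most $4\rho m^2/n\le u$, so the probability is at most $e^{-u/3}$. If $S_i=A_i$, then $\x(A_i')$ has mean $\x(A_i)/3$, and exposure needs a deviation $\Delta=\x(A_i)/600+u$. The mean is at most $200\Delta$, so the probability is at most $e^{-\Delta/401}$.

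(ii) Let $\z\ge\x$ with $\|\z-\x\|_1\le1$. All the functions $D_i$ and $D_{S_i}$ are at least $-m$. So if $\|\x\|_1>2\rho m$, then $F(\z)=F^O(\z)=\mu$, because $\rho m\ge\mu$.

Otherwise, fix $J$ with $|J|\le\rho$. Both $D_i$ and $D_{S_i}$ depend only on the coordinates in $A_i$ and have slopes at least $-1$. Hence, if $e$ lies in at most one $A_i$ with $i\in J$, the expressions minimized in $F$ and in $F^O$ are both non-decreasing in $y_e$. In both minimizations we may thus require $y_e=z_e$ for all such $e$. By separation, the remaining points $\y$ satisfy
\[
(\y-\x)(A_i)\le\rho d+1\le2u\qquad\text{for all }i\in J.
\]
It suffices to show that $D_i(\y)=D_{S_i}(\y)$ for these $\y$ and all $i\in J\setminus O$. Let $a=\y(A_i')$ and $b=\y(A_i\setminus A_i')$. If $S_i=A_i'$, then $b\le4u\le\tau$, and Lemma~\ref{lem:pocket}(ii) applies. If $S_i=A_i$ and $a+b>\tau$, then $X=\x(A_i)>1998u$, and
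\[
a+u\le0.335X+4u\le0.51(0.665X-u)\le\beta b.
\]
So Lemma~\ref{lem:pocket}(iii) applies whenever $S_i=A_i$.
\end{proof}

\subsection{The Two-Player Game}

Suppose that each player outputs a numerical estimate for each of the $M$ sets that this player holds. Let $\Theta=(L+2)\tau$. We call the $2M$ estimates \emph{coherent} if they are within $1$ of the values of a monotone set function $h$ such that
\begin{equation}\label{eq:coherent}
h(A_i)\le\Theta-2\ \text{ if $A_i$ has level $0$},\qquad h(A_i')\ge(\mu-2)/C\ \text{ if $A_i'$ has level $L$}.
\end{equation}

\begin{lem}\label{lem:game}
Let $n^3\le M\le e^{d/1000}$, $Q\le e^{d/1000}$ and $s=\lfloor M/n^2\rfloor$. Let Alice and Bob be deterministic algorithms. Each receives $M$ sets as above and an advice string of $s$ bits, and makes at most $Q$ local queries. Conditioned on separation, the probability that some pair of advice strings makes their estimates coherent is at most $2^{3-n}$.
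\end{lem}
\begin{proof}
We work without conditioning until the last step.

\emph{Step 1: a game without queries.} Draw one pocket and hand its two sets to the players as above. Each answers with a bit. They win if the bit for $A$ is at least the bit for $A'$, a set of level $0$ gets the bit $0$, and a set of level $L$ gets the bit $1$.

The value of this game is at most $1-1/(2L)$. Indeed, we may generate the questions by drawing a uniform chain $X_0\supset\dots\supset X_L$, with $X_l$ of level $l$, and then one of $2L$ equally likely choices of a consecutive pair and a coin. For fixed strategies, consider Alice's bit on $X_0$, Bob's bit on $X_1$, Alice's bit on $X_2$, and so on. This sequence cannot start at $0$, end at $1$ and be non-increasing. So at least one of the $2L$ choices loses. By parallel repetition, players who make no queries win all $M$ games with probability at most $\exp(-c_0M/(2L)^3)$.

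Coherent estimates win all $M$ games, if the players answer $1$ on a set of level $l$ exactly when its estimate is at least $\Theta+2l$. At level $0$ the estimate is at most $\Theta-1$. At level $L$ it is at least $\mu/C-2\ge(L+4)\tau-2\ge\Theta+2L$. Finally, the estimate for $A_i$ is at least the estimate for $A_i'$ minus $2$.

\emph{Step 2: few pockets are exposed.} Fix a player and an advice string. We simulate the player while maintaining a set $O$ of opened pockets, initially empty. At each query $\x$, we go through $i=1,\dots,M$ and open every pocket $i\notin O$ that $\x$ exposes. We then answer according to $F^O$. The simulation is cut off after $Q$ queries. If the pockets are separated, it agrees with the real run by Lemma~\ref{lem:local}(ii).

An opening occurs at a \emph{position}, which is a pair of a query number and a pocket index. Fix a set $\Pi$ of $s$ positions with distinct pocket indices. Consider the forced simulation that opens pockets exactly at the positions in $\Pi$. If the first $s$ openings of the original simulation occur at $\Pi$, the two simulations agree until then. In that case the forced simulation has an exposure at every position in $\Pi$.

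Condition on the player's sets and on all the coins. In the forced simulation, the query at a position of $\Pi$ is determined by the pockets opened earlier, and the pocket about to be opened is independent of them. By Lemma~\ref{lem:local}(i), all $s$ exposures occur with probability at most $p^s$. Summing over $\Pi$, the simulation opens $s$ or more pockets with probability at most $(MQp)^s\le4^{-s}$. A union bound over both players and all advice strings shows that, except with probability $2\cdot2^{-s}$, every simulation opens fewer than $s$ pockets.

\emph{Step 3: removing the queries.} A \emph{record} consists of an advice string and a list of fewer than $s$ positions, each with a pocket. Since $MQ\le2^n$ and there are at most $3^n$ pockets, there are at most $2^s(1+6^n)^s\le2^{4sn}$ records. A fixed record defines a strategy without queries. The player runs the simulation with the recorded advice, opens the recorded pockets at the recorded positions, and converts the estimates to bits. If this fails to produce an output, the player answers with zeros.

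Suppose that the pockets are separated, that the exceptional event of Step 2 does not occur, and that some advice gives coherent estimates. Then some pair of records wins all $M$ games. Hence separation and coherence for some advice hold together with probability at most
\[
2\cdot2^{-s}+2^{8sn}\exp\big(-c_0M/(2L)^3\big)\le3\cdot2^{-n}.
\]
Here we used $n\le s\le M/n^2$ and $L=O(\log n)$. Separation has probability at least $1/2$, so the lemma follows.
\end{proof}

\subsection{From Surrogates to Coherent Estimates}

It remains to maximize a concave function from approximate values. Finite differences at a random point are a standard tool for this \citep{lsv}. We need a deterministic procedure, because an oracle with memory may choose its surrogate in response to the caller's coins.

\begin{lem}\label{lem:opt}
For every nonempty closed convex set $\mathcal P\subseteq[\frac1n,1-\frac1n]^n$, there is a deterministic procedure that requests at most $n^{37}$ values and outputs a number. If the answers are within $\zeta$ of a concave function $g:[0,1]^n\to[0,n]$, then the output is within $1$ of $\max_{\mathcal P}g$.
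\end{lem}
\begin{proof}
Clip the answers to $[0,n]$, never request a point twice, and denote the answer at $\z$ by $\hat g(\z)$. On $[\frac1{2n},1-\frac1{2n}]^n$, every supergradient of $g$ has entries of absolute value at most $2n^2$, and hence norm at most $n^3$.

We first compute an approximate supergradient at a given $\x\in\mathcal P$. Let $\omega=n^{-12}$, so that $\zeta=\omega^2$, and let $\Psi(\z)=\hat g(\z)+n^{10}\|\z-\x\|^2$. Starting from $\z=\x$, move to a neighbor $\z\pm\omega\one_e$ as long as this decreases $\Psi$ by at least $\omega^2$. Since $\Psi$ stays in $[0,n]$, there are at most $n^{25}$ moves, and $\|\z-\x\|\le n^{-4}$ throughout. At the final point, adding the stopping conditions for two opposite neighbors gives
\[
2g(\z)-g(\z+\omega\one_e)-g(\z-\omega\one_e)\le(2n^{10}+6)\omega^2.
\]
Let $\mathbf p$ be a supergradient of $g$ at $\z$. Its entry $p_e$ lies between the forward and backward difference quotients. Hence $\hat p_e=(\hat g(\z+\omega\one_e)-\hat g(\z))/\omega$ satisfies $|\hat p_e-p_e|\le(2n^{10}+8)\omega\le3n^{-2}$. For every $\y\in\mathcal P$,
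\[
g(\y)\le g(\z)+\langle\mathbf p,\y-\z\rangle\le g(\x)+\langle\mathbf p,\y-\x\rangle+\tfrac2n\le g(\x)+\langle\hat{\mathbf p},\y-\x\rangle+\tfrac5n.
\]
Now run $n^{10}$ steps of online gradient ascent on $\mathcal P$ with these vectors $\hat{\mathbf p}$. The average regret is at most $\sqrt n\cdot2n^3/n^5\le1/n$. So some iterate has value at least $\max_{\mathcal P}g-6/n$. Output the largest answer at an iterate. The number of requests is at most $n^{10}\cdot3n^{26}$.
\end{proof}

For $S\subseteq[n]$, define
\[
\mathcal P_S=\Big\{\x\in[\tfrac1n,1-\tfrac1n]^n:\ \|\x\|_1\le k+1,\ \ x_e=\tfrac1n\text{ for all }e\notin S\Big\}.
\]

\begin{lem}\label{lem:h}
Let the pockets be separated. If $g$ is a $C$-surrogate of $f$ or of $\bar W$, then $h(S)=\max_{\mathcal P_S}g$ is monotone and satisfies \eqref{eq:coherent}. Every $h$ as in Theorem~\ref{thm:monotone} also satisfies \eqref{eq:coherent}.
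\end{lem}
\begin{proof}
The sets $\mathcal P_S$ grow with $S$, so $h$ is monotone. Let $A_i$ have level $0$. The right side of \eqref{eq:low} is concave, so by Jensen's inequality it also bounds $\bar W$. On $\mathcal P_{A_i}$, and on subsets of $A_i$ of size at most $k$, it is at most
\[
1+\tau_0+2\theta_0\sqrt{k+1+u}\le1+(L+1)\tau+4u\le\Theta-3.
\]
Since $f\le F+1$, the first condition in \eqref{eq:coherent} follows in all cases.

Let $A_i'$ have level $L$. Then $\OPT_k(A_i')=\mu$ by Lemma~\ref{lem:F}. The point that equals $1-1/n$ on $A_i'$ and $1/n$ elsewhere lies in $\mathcal P_{A_i'}$, at $\ell_1$-distance $1$ from $\one_{A_i'}$. Both $f$ and $\bar W$ are at least $\mu-2$ there, which gives the second condition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
Draw $M=\lfloor T/(2n^{37})\rfloor\ge n^3$ pockets, conditioned on separation. The caller runs the procedure of Lemma~\ref{lem:opt} on $\mathcal P_S$ for each of Alice's sets, and then for each of Bob's sets. Any remaining calls are arbitrary. If the run is $C$-consistent, then the $2M$ outputs are coherent by Lemmas~\ref{lem:opt} and~\ref{lem:h}.

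Fix the seed of the oracle. Alice can reproduce the first phase from her sets and the initial memory. Bob can reproduce the second phase from his sets and the memory between the phases. These two memory states are advice strings of at most $T/n^{41}\le\lfloor M/n^2\rfloor$ bits. Each player makes at most $Tq\le e^{2cN}$ local queries. By \eqref{eq:param}, Lemma~\ref{lem:game} applies if $c$ is small enough. Averaging over the seed completes the proof.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:monotone}]
Draw $M=\lfloor e^{d/2000}\rfloor$ pockets, conditioned on separation. Let $\pi$ be the probability that some program of size at most $e^{cN}$ evaluates a $C$-surrogate of $f$.

Each player reads the advice as a program and runs the procedure of Lemma~\ref{lem:opt} on $\mathcal P_S$ for each of the $M$ sets. Every request is answered by the median of $O(n)$ runs of the program, each cut off after $e^{cN}$ queries. If the advice is a program that evaluates a $C$-surrogate, then with probability at least $1/2$ all these answers are accurate, and the estimates are coherent. For small enough $c$, \eqref{eq:param} shows that the program fits in $\lfloor M/n^2\rfloor$ bits and that each player makes $O(Mn^{38}e^{cN})\le e^{d/1000}$ queries. Applying Lemma~\ref{lem:game} for each value of the players' random bits gives $\pi/2\le2^{3-n}$.

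The same argument applies to surrogates of $\bar W$. It also applies to the functions $h$ of Theorem~\ref{thm:monotone}, where the players run the program directly on their sets. The three probabilities sum to less than $1$. Hence some choice of separated pockets admits none of the three kinds of program.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We need two lemmas. The first is a discrete version of the inequality behind boosting \citep{zhang}. The second describes the behavior of \textsf{Test}.

\begin{lem}\label{lem:majorant}
For $f\in\F$ and $\y\in[0,1]^n$, we have $\ell_\y\ge f$ and $\ell_\y(\y)\le f(\y)/\alpha$. Hence $f^+\le f/\alpha$. Moreover, at every point the infimum defining $f^+$ is attained by an affine function with slopes in $[0,1]$ and intercept in $[0,n]$. In particular, $f^+$ is monotone.
\end{lem}
\begin{proof}
Monotonicity and concavity along non-negative directions give
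\[
f(\x)\le f(\x\vee\z)\le f(\z)+\langle\nabla f(\z),\x\vee\z-\z\rangle\le f(\z)+\langle\nabla f(\z),\x\rangle
\]
for all $\x$ and $\z$, so $\ell_\y\ge f$. Let $f_j=f(\frac jK\y)$. Concavity along $\y$ gives $\langle\nabla f(\frac jK\y),\y\rangle\le K(f_j-f_{j-1})$. Extend the geometric weights to $j=K+1$. Since $(K+1)w_j=Kw_{j+1}$,
\[
\ell_\y(\y)\le K\sum_{j=1}^K(w_{j+1}f_j-w_jf_{j-1})\le Kw_{K+1}f(\y).
\]
Also $1=\sum_{j=1}^Kw_j=K(w_{K+1}-w_1)=Kw_{K+1}\alpha$, which gives the bound on $\ell_\y(\y)$.

Now take any affine function that dominates $f$. A slope $p_e>1$ can be replaced by $1$, because $\partial_ef\le1$. A term $p_ex_e$ with $p_e<0$ can be replaced by the constant $p_e$, because $f$ is monotone. After these changes, an intercept above $n$ can be replaced by $n$. Each change lowers the function on the cube and keeps it above $f$. The intercept is at least $f(\mathbf 0)\ge0$. The resulting family is compact, so the infimum is attained in it.
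\end{proof}

\begin{lem}\label{lem:test}
$\textsf{Test}(v)$ makes $O(Kn^3/\zeta^2)$ queries. If it accepts, then $\bar\psi\in\Lambda(v)$ and $\bar\psi\ge f-\zeta/2$. It accepts whenever $\Lambda(v)$ contains a function $\psi^*\ge f/\alpha$.
\end{lem}
\begin{proof}
Both copies of gradient ascent have domains of diameter $O(n)$ and gradients of norm $O(\sqrt n)$. So $O(n^3/\zeta^2)$ steps suffice, and each step makes $K$ queries. The second claim follows from the convexity of $\Lambda(v)$ and from $\bar\ell\ge f$. For the third, the two regret bounds give, for every $\y\in[0,1]^n$,
\[
\bar\ell(\y)-\bar\psi(\y)\le\operatorname*{avg}_i\big(\ell_{\y_i}(\y_i)-\psi_i(\y_i)\big)+\frac\zeta4\le\operatorname*{avg}_i\Big(\frac{f(\y_i)}\alpha-\psi^*(\y_i)\Big)+\frac\zeta2\le\frac\zeta2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We show by induction that after call $t$, for all $r,r'\le t$,
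\begin{equation}\label{eq:inv}
\phi_r(\tilde\x_{r'})\ge v_{r'},\qquad\phi_r\ge f-\zeta/2,\qquad v_r\le f^+(\tilde\x_r)/\alpha+r(n+2)\delta.
\end{equation}
At call $t$, let $\ell^*$ attain $f^+(\tilde\x_t)$ as in Lemma~\ref{lem:majorant}. Put $\psi^*=\ell^*/\alpha+(t-1)(n+2)\delta$ and $v^*=\psi^*(\tilde\x_t)\le2n+1$. Since $\ell^*\ge f^+$, the induction hypothesis shows that $\psi^*\in\Lambda(v)$ for all $v\ge v^*$. By Lemma~\ref{lem:test}, all these values are accepted. The value $-1$ is rejected because $\Lambda(-1)$ is empty. Hence bisection ends at an accepted value of at most $v^*+\delta$.

Rounding the coefficients up raises the returned function by at most $(n+1)\delta$ on the cube. This gives the third inequality in \eqref{eq:inv}. Every candidate for $\phi_t$ is at least $f-\zeta/2$, and is at least $v_r$ at $\tilde\x_r$ for $r<t$. The choice of $\phi_t$ ensures that $\phi_r(\tilde\x_t)\ge v_t$ for all $r\le t$. This proves \eqref{eq:inv}.

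Let $g$ be the pointwise infimum of all concave functions that dominate $f$ and are at least $v_t-\zeta$ at $\x_t$ for every $t$. Then $g$ is concave and has the same two properties. Since $\x_t\ge\tilde\x_t$ and $T(n+2)\delta\le\zeta$, the monotone function $f^+/\alpha$ takes part in this infimum. Therefore
\[
f\le g\le f^+/\alpha\le f/\alpha^2.
\]
By \eqref{eq:inv}, each $\phi_t+\zeta/2$ also takes part. Its slopes lie in $[0,3]$, so
\[
v_t-\zeta\le g(\x_t)\le\phi_t(\x_t)+\zeta/2\le v_t+3n\delta+\zeta/2\le v_t+\zeta.
\]
Thus $\alpha^2g$ is an $\alpha^{-2}$-surrogate of $f$ that is within $\zeta$ of every answer.

Each call stores $O(n)$ numbers of $O(\log(nT))$ bits and runs $O(\log(nT))$ tests. With Lemma~\ref{lem:test}, this gives the stated bounds on memory and queries.
\end{proof}

\end{document}
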